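\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[boxed,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{\bf Distances Release with Differential Privacy\\ for Nearby Vertices in Grid Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Travel times in a city reveal information about the people on its roads. In the private graph model of \citet{Sea16}, the road map is known and the edge weights are protected by differential privacy (DP). On a grid with $V$ vertices and arbitrary weights, all distances can be released with additive error $\tilde O(V^{1/4})$. This guarantee is the same for a trip of one block as for a trip across the city. We ask whether nearby vertices can be given better estimates, even though the shortest path between them may visit the whole grid.\\

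\noindent We give an $(\epsilon,\delta)$-DP release in which, simultaneously for all pairs, two vertices $r$ blocks apart have error $\tilde O(\sqrt r/\epsilon)$. The size of the grid enters only through logarithms, and the bound is optimal up to logarithmic factors for every $r$. Under pure DP the error is $\tilde O(r/\epsilon)$. The proof shows that the shortest paths of all such pairs fit into $\tilde O(r)$ forests, and that a private algorithm can exploit these forests without knowing them. The algorithm takes exponential time. Planarity is essential: on a grid with two layers, adjacent vertices already require error $\tilde\Omega(V^{1/4})$.
\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits what a published statistic can reveal about one individual. For road networks, \citet{Sea16} proposed to treat the graph as public and its edge weights as private. He showed that all distances can be released with polylogarithmic error on trees, and with error $\tilde O(V)$ on general graphs with $V$ vertices. In this section the privacy parameters are fixed, and bounds refer to $(\epsilon,\delta)$-DP unless stated otherwise.

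\citet{FL22} refined the bound for trees in terms of the depth. They also introduced the grid with arbitrary weights as a model of cities like Manhattan, and obtained error $\tilde O(V^{3/4})$ by cutting it into blocks. The error for general graphs was then reduced to $\tilde O(V^{1/2})$ \citep{FLL22,CGK23}, and a lower bound $\tilde\Omega(V^{1/4})$ was proved \citep{BDG24}. \citet{DFL25} gave better bounds for grids with bounded weights. Recently, \citet{FLZ26} reached $V^{1/4+o(1)}$ on planar graphs with arbitrary weights. \citet{TE26} sharpened this to $\tilde O(V^{1/4})$, and obtained $\tilde O(V^{1/2})$ under pure DP on all graphs.

These results give one error bound for all pairs. In this paper we ask a different question: \emph{in a grid, how does the best possible error for $d(s,t)$ depend on the number $r$ of blocks between $s$ and $t$?} Here $r$ is the public Manhattan distance, and $d(s,t)$ is the private weighted distance in the whole grid.

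It is not clear that a small $r$ should help. Suppose that the cheap edges form two interlocking combs joined by one edge. That edge lies on the shortest paths of $\Theta(V)$ adjacent pairs, so different parts of the grid cannot be treated separately. The two recent papers release the distances among $h$ given vertices with error about $\sqrt h$, which handles one neighborhood, but there are $V/r^2$ neighborhoods. To our knowledge, no bound below $\tilde O(V^{1/4})$ has been published even for $r=1$. Our results are as follows.

\begin{itemize}
\item On the grid, one release gives every pair error $\tilde O(\sqrt r)$, or $\tilde O(r)$ under pure DP (Theorem~\ref{thm:grid}). Since $r<2\sqrt V$, these bounds match those of \citet{TE26} up to logarithms for the farthest pairs. They are polynomially smaller when $r\le V^{1/2-\Omega(1)}$, and polylogarithmic when $r$ is polylogarithmic. The improvement concerns accuracy only, as their algorithms run in polynomial time and ours does not.

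\item The result rests on two facts about forests. On any graph, if the shortest paths of the requested pairs fit into $\kappa$ rooted forests, the distances can be released with error $\tilde O(\sqrt\kappa)$ (Theorem~\ref{thm:forest}). The forests may depend on the private weights. On the grid, for every choice of weights, $O(r\log^6V)$ forests suffice for the pairs at most $r$ blocks apart (Theorem~\ref{thm:cover} and Lemma~\ref{lem:guard}). The closest covering result we know is by \citet{Bal22}, who covers non-crossing shortest paths with ends on one face by four forests. Our paths may cross, and their ends are spread over the whole grid.

\item Error $\tilde\Omega(\sqrt r)$ is necessary (Theorem~\ref{thm:lower}). This follows by placing a known hard instance inside the grid. We also use that instance to show that being nearby need not help in other graphs. Error $\tilde\Omega(V^{1/4})$ is needed for adjacent pairs in a grid with two layers, and for pairs two hops apart in some planar graphs.
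\end{itemize}

\section{Background: Private Graph Model}

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a public, connected, undirected simple graph with $V=|\mathbf V|\ge2$. The private input is $w:\mathbf E\to[0,\infty)$. We write $w(P)$ for the weight of a path $P$, and $d(q)=d(s,t)$ for the weighted distance of a pair $q=\{s,t\}$. In the $\sqrt V\times\sqrt V$ grid, $|s-t|$ denotes the Manhattan distance. We put $x_+=\max\{x,0\}$. Logarithms are natural, $0<\epsilon\le1$, and in the upper bounds $0<\delta,\gamma\le1/2$.

\begin{definition}[Differential privacy in graph model \citep{Sea16}]
Weights $w,w'$ are neighboring if $\|w-w'\|_1\le1$. An algorithm $\mathbf A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathbf A(w)\in O]\le e^\epsilon\Pr[\mathbf A(w')\in O]+\delta$$
for all neighboring $w,w'$ and all events $O$. When $\delta=0$, it is $\epsilon$-DP, or pure DP.
\end{definition}

\begin{lemma}[Composition \citep{DMNS06,BS16}]\label{lem:comp}
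Fix $\eta_1,\dots,\eta_T$. An adaptive composition of steps that are respectively $\eta_i$-DP is $\epsilon$-DP if $\sum_i\eta_i\le\epsilon$. It is $(\epsilon,\delta)$-DP if $\sum_i\eta_i^2\le\epsilon^2/(8\log(1/\delta))$.
\end{lemma}

\noindent\textbf{Private graph distance release.} We are given a public set $\Q$ of unordered pairs of distinct vertices, and must publish an estimate $d_e(q)$ for each $q\in\Q$. The error of $q$ is $|d_e(q)-d(q)|$. Our error bounds may vary with $q$, but they hold for all pairs at once with probability at least $1-\gamma$.

\medskip
\noindent\textbf{Technical tools.} We use the Laplace mechanism \citep{DMNS06}, the exponential mechanism \citep{MT07}, and two results about curves in the plane.

\begin{lemma}[Hanani--Tutte theorem \citep{Tut70}]\label{lem:ht}
If a graph has a drawing in the plane in which any two edges without a common end cross an even number of times, then the graph is planar.
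\end{lemma}

\begin{lemma}[Separators for curves \citep{Mat14}]\label{lem:sep}
Suppose that among $n$ curves in the plane at most $m$ pairs intersect, where $m\ge2$. After removing $O(\sqrt m\log m)$ curves, the rest can be split into two sets of size at most $2n/3$ so that no curve of one set meets a curve of the other.
\end{lemma}

\section{Distances Release in Hidden Forests}

The algorithms for trees in \citet{Sea16} and \citet{FL22} start by decomposing a public tree. In this section we show that it is enough for suitable trees to exist. The graph $\mathbf G$ is arbitrary.

\begin{definition}[Forest number]
A rooted forest is an acyclic subgraph of $\mathbf G$ with one root in each component. It \emph{serves} $\{s,t\}$ if $s$ and $t$ lie in one component and their two paths to the root have total weight $d(s,t)$. The forest number $\kappa(\Q,w)$ is the least number of rooted forests that together serve all pairs in $\Q$.
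\end{definition}

The general idea is to maintain a public table of upper bounds on distances. If the table is inaccurate, some forest offers shorter routes that account for a $1/\kappa$ fraction of the total excess. The value of this offer is very sensitive, because one edge can lie on many routes. We therefore halve the number of routes per edge repeatedly, each time moving the most used segments into the table. A segment used by about $c$ routes must be chosen at sensitivity $O(c)$, but the resulting loss is shared by those $c$ routes.

Shortcuts biased upward appear in \citet{FLL22}. Private selection of heavily used edges appears in \citet{FLZ26}, and \citet{TE26} use edge capacities to bound the sensitivity of a score. Our step selects an unbounded number of segments at once, for the privacy cost of a single selection.

\medskip
\noindent\textbf{Tables and plans.} For a sufficiently large absolute constant $C$, set
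$$L=\lceil C\log(V/\gamma)\rceil,\qquad M=3LV,\qquad J=\lceil2\log_2V\rceil+1,\qquad\beta=32LJ.$$
In particular, $(2M+1)V^2\le e^L$. A \emph{table} is an integer-valued pseudometric $a$ on $\mathbf V$. It is \emph{valid} if $d\le a\le d+M$.

A \emph{plan} $\Pi$ consists of a set $I\subseteq\Q$ and, for each $q=\{s,t\}\in I$, two directed paths called \emph{legs}. One goes from $s$ to some $s'$, and the other from $t$ to some $t'$. A leg may have no edges, and legs are counted with multiplicity. We require that
\begin{itemize}
\item[(P1)] all legs lie in one rooted forest and are directed toward its roots;
\item[(P2)] two legs that share an edge have the same last vertex.
\end{itemize}
The \emph{load} of an edge is the number of legs using it. A \emph{$c$-plan} has all loads at most $c$. The set of $c$-plans is finite and does not depend on $w$. Given a table $a$ and targets $\tau:\Q\to\mathbb R$, define
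$$\cost(q)=w(\text{leg of }s)+a(s',t')+w(\text{leg of }t),\qquad
\val_{a,\tau}(\Pi)=\sum_{q\in I}\big(\tau(q)-\cost(q)\big).$$
Let $\OPT_c(a,\tau)$ be the largest value of a $c$-plan. The legs of a $\frac12$-plan have no edges, so
\begin{equation}\label{eq:half}
\OPT_{1/2}(a,\tau)=\sum_{q\in\Q}\big(\tau(q)-a(q)\big)_+.
\end{equation}

\begin{lemma}[Heavy paths of a plan]\label{lem:heavy}
Let $\Pi$ be a $c$-plan with pair set $I$, where $c\ge1$. Group its nontrivial legs by their last edge. In each group, the edges of load greater than $c/2$, if there are any, form a path, called a \emph{heavy path}. Moreover:
\begin{enumerate}
\item The heavy paths are edge-disjoint and have distinct pairs of ends. There are at most $4|I|/c$ of them.
\item A heavy path is a final segment of every leg that contains all of it. Deleting each heavy path from these legs gives a $c/2$-plan, called the \emph{truncation} of $\Pi$.
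\end{enumerate}
\end{lemma}

\begin{proof}
By (P1) and (P2), two legs that share an edge coincide from that edge on. Hence different groups are edge-disjoint, each group has at most $c$ legs, and loads do not decrease along a leg. Any two edges of load greater than $c/2$ in one group lie on a common leg. These edges therefore form a final segment of a leg. Edge-disjoint paths in a forest have distinct pairs of ends. Every leg through the first edge of a heavy path contains all of it. So each heavy path is contained in more than $c/2$ legs of its group, and there are $2|I|$ legs in total. This proves the first claim.

Truncation lowers the load of each edge of a heavy path by more than $c/2$, and it preserves (P1). If two legs still share an edge, then they coincided from that edge on, so either both were cut at the same vertex or neither was cut. Thus (P2) is preserved.
\end{proof}

Let $F(\Pi)$ be the set of pairs of ends of the heavy paths. For $\sigma\in F(\Pi)$, let $H_\sigma$ be the corresponding heavy path, and let $\ell_\sigma\le c$ be the number of legs containing it. For proposed lengths $y=(y_\sigma)_{\sigma\in F(\Pi)}$, define
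\begin{equation}\label{eq:score}
S(\Pi,y)=\val_{a,\tau+26L}(\Pi)+\sum_\sigma\ell_\sigma\big(w(H_\sigma)-y_\sigma\big)-2c\sum_\sigma\big(w(H_\sigma)-y_\sigma\big)_+.
\end{equation}
The second term replaces the true length of each heavy path by its proposed length. The third term penalizes proposals that are too short. Algorithm~\ref{alg:refine} samples according to this score, without revealing a plan.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Private weights $w$; public table $a$, targets $\tau$, and load bound $c\ge1$.}
\KwOut{A table $a'\le a$.}
Call $(F,y)$ a candidate if $F=F(\Pi)$ for some $c$-plan $\Pi$, and each $y_\sigma$, $\sigma\in F$, is a nonnegative integer with $|y_\sigma-a(\sigma)|\le M$.\;
Let $S(F,y)$ be the maximum of $S(\Pi,y)$ over the $c$-plans with $F(\Pi)=F$.\;
Sample a candidate with probability proportional to its mass $\exp\big(S(F,y)/(3c)-L|F|\big)$.\;
Return the largest pseudometric $a'\le a$ with $a'(\sigma)\le y_\sigma+3L$ for all $\sigma\in F$, obtained by a shortest path computation.\;
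\caption{Refine$(a,\tau,c)$.}\label{alg:refine}
\end{algorithm}

\begin{lemma}\label{lem:refine}
For any fixed $a,\tau,c$, replacing $w$ by $w'$ changes the probability of each output of Algorithm~\ref{alg:refine} by a factor of at most $\exp(2\|w-w'\|_1)$. If $a$ is valid and $\tau\le d+M$ on $\Q$, then with probability at least $1-2V^2e^{-L}$ the table $a'$ is valid and
$$\OPT_{c/2}(a',\tau+32L)\ge\OPT_c(a,\tau).$$
\end{lemma}

\begin{proof}
\emph{Privacy.} The candidates do not depend on $w$. The first two terms of \eqref{eq:score} together are affine in $w$, and the coefficient of an edge is minus its load in the truncation. The third term is $2c$-Lipschitz in the $\ell_1$ norm, since heavy paths are edge-disjoint. Hence $S(\Pi,y)$ and $S(F,y)$ are $3c$-Lipschitz. Each mass, and the total mass, changes by a factor of at most $\exp(\|w-w'\|_1)$.

\emph{Validity.} Fix a pair $\sigma$, and consider the candidates with $\sigma\in F$ and $y_\sigma+3L<d(\sigma)$. Increasing $y_\sigma$ by $3L$ maps them injectively to candidates, because $d(\sigma)\le a(\sigma)$. Every plan with $F(\Pi)=F$ has $w(H_\sigma)\ge d(\sigma)$, so its score grows by $3L(2c-\ell_\sigma)\ge3cL$. The mass thus grows by a factor of at least $e^L$, and these candidates have total probability at most $e^{-L}$. By a union bound, except with probability $V^2e^{-L}$, we have $y_\sigma+3L\ge d(\sigma)$ for all $\sigma\in F$. The pseudometric $d$ then satisfies the constraints defining $a'$, so $d\le a'\le a\le d+M$.

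\emph{Progress.} Write $\OPT=\OPT_c(a,\tau)$. Let $\Pi^*$ be an optimal $c$-plan, with pair set $I^*$ and $F^*=F(\Pi^*)$. If $F^*$ is empty, then $\Pi^*$ is a $c/2$-plan, and the claim follows from $a'\le a$. Assume that $|F^*|\ge1$.

Every $q\in I^*$ has $\cost(q)\le\tau(q)\le d(q)+M$, since otherwise deleting $q$ would improve the plan. If a leg of $q$ contains $H_\sigma$, the triangle inequality and $a\ge d$ give $d(q)\le\cost(q)-w(H_\sigma)+d(\sigma)$. Therefore
$$a(\sigma)-M\le d(\sigma)\le w(H_\sigma)\le d(\sigma)+M\le a(\sigma)+M.$$
So $y^*_\sigma=\lceil w(H_\sigma)\rceil$ defines a candidate. Using $\sum_\sigma\ell_\sigma\le2|I^*|$ and Lemma~\ref{lem:heavy}, we get
$$S(F^*,y^*)\ge\OPT+26L|I^*|-2|I^*|\ge\OPT+24L|I^*|\ge\OPT+6cL|F^*|.$$
This candidate has mass at least $\exp(\OPT/(3c)+L)$. The candidates with score below $\OPT$ have total mass at most
$$\exp\big(\OPT/(3c)\big)\,\big(1+(2M+1)e^{-L}\big)^{V^2}\le\exp\big(\OPT/(3c)+1\big).$$
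Hence, except with probability $e^{1-L}\le V^2e^{-L}$, the sampled candidate has $S(F,y)\ge\OPT$.

Let $\Pi$ attain $S(F,y)$, and evaluate its truncation with the table $a'$. By the triangle inequality for $a'$, each shortened leg saves $w(H_\sigma)$ and adds at most $y_\sigma+3L$ to the cost of its pair. Each pair has two legs, so raising the targets from $\tau+26L$ to $\tau+32L$ pays for the terms $3L$. The value of the truncation is therefore at least the sum of the first two terms of \eqref{eq:score}, which is at least $S(F,y)\ge\OPT$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Private weights $w$; pairs $\Q$, an integer $1\le\kappa\le V^2$, parameters $\eta,\gamma$.}
\KwOut{Estimates $d_e(q)$ for $q\in\Q$.}
Replace $w$ by $\eta w/2$.\;
Let $a$ be the distance table for the weights $\max\{0,\lceil w(e)+L+\mathrm{Lap}(1)\rceil\}$, with independent noise.\;
\For{phase $i=1,\dots,2L$}{
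 \For{round $1,\dots,2\kappa$}{
  Set $\tau(q):=a(q)-i\beta$ for all $q\in\Q$.\;
  \For{$c=2^{J-1},\dots,4,2,1$}{
   Set $a:=\mathrm{Refine}(a,\tau,c)$, and then $\tau:=\tau+32L$.\;
  }
 }
}
Return $d_e(q):=2a(q)/\eta$ for $q\in\Q$.\;
\caption{Private release for pairs with a small forest number.}\label{alg:forest}
\end{algorithm}

\begin{theorem}[Distances in hidden forests]\label{thm:forest}
Algorithm~\ref{alg:forest} is an adaptive composition of $T=1+4\kappa LJ$ steps, each $\eta$-DP on all inputs. If $\kappa(\Q,w)\le\kappa$, then with probability at least $1-\gamma$ every pair in $\Q$ has error $O(L^3/\eta)$. With a suitable $\eta$, the error is thus
$$O\Big(\frac{\sqrt{\kappa\log(1/\delta)}\,\log^4(V/\gamma)}{\epsilon}\Big)\ \text{ under $(\epsilon,\delta)$-DP,}\qquad
O\Big(\frac{\kappa\log^5(V/\gamma)}{\epsilon}\Big)\ \text{ under $\epsilon$-DP.}$$
\end{theorem}

\begin{proof}
For privacy, note that rescaled neighboring weights differ by at most $\eta/2$. The Laplace step is therefore $\eta$-DP. So is every call to Refine, by Lemma~\ref{lem:refine}, since $a$ and $\tau$ are determined by earlier outputs.

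For utility, we work with the rescaled weights, which have the same forest number. Except with probability $V^2e^{-L}$, all Laplace variables lie in $[-L,L]$, and then the first table is valid. Within a round, $\tau$ never exceeds the table with which the round began. So Lemma~\ref{lem:refine} applies to each call as long as the earlier steps succeed. All steps succeed except with probability $2TV^2e^{-L}\le\gamma$, and we assume that they do. Define
$$\Psi_i(a)=\sum_{q\in\Q}\big(a(q)-d(q)-i\beta\big)_+.$$

Consider a round of phase $i$ that begins with table $a$ and ends with table $a'$. Take $\kappa$ rooted forests that serve $\Q$. Each gives a plan: take the served pairs with $a(q)-i\beta>d(q)$, and let their legs run to the roots. In this plan $\cost(q)=d(q)$, and loads are at most $2|\Q|\le2^{J-1}$. The values of these plans sum to at least $\Psi_i(a)$, so $\OPT_{2^{J-1}}(a,a-i\beta)\ge\Psi_i(a)/\kappa$. Applying Lemma~\ref{lem:refine} to the $J$ calls and then using \eqref{eq:half} gives
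$$\frac{\Psi_i(a)}{\kappa}\le\sum_{q\in\Q}\big(a(q)-a'(q)-(i-1)\beta\big)_+\le\Psi_{i-1}(a)-\Psi_{i-1}(a').$$
The last step uses $(u-u'-b)_+\le(u-b)_+-(u'-b)_+$, which holds for $u\ge u'\ge0$ and $b\ge0$.

Let $a_i$ be the table after phase $i$, and let $a_0$ be the first table. Tables only decrease, so summing over the $2\kappa$ rounds of phase $i$ yields $2\Psi_i(a_i)\le\Psi_{i-1}(a_{i-1})$. Since $\Psi_0(a_0)\le V^2M\le e^L$, we obtain $\Psi_{2L}(a_{2L})\le e^L4^{-L}<1$. Hence $0\le a_{2L}(q)-d(q)\le2L\beta+1=O(L^3)$ for all $q\in\Q$. Undoing the scaling gives error $O(L^3/\eta)$. Finally, take $\eta=\epsilon/\sqrt{8T\log(1/\delta)}$ or $\eta=\epsilon/T$ in Lemma~\ref{lem:comp}.
\end{proof}

\section{Distances Release in Grid Graph}

We now bound the forest number of nearby pairs. The general idea is to close each shortest path into a loop by a short public connector. Two loops in the plane cross an even number of times, while two shortest paths cross at most once. So two shortest paths can cross only if one loop meets the connector of the other. This makes intersections sparse, and the paths break up into small disjoint clusters, each of which needs few trees. The following definition isolates what we need from the grid.

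\begin{definition}[Guarded pairs]
A set $\Q$ is \emph{$\rho$-guarded} if each $q\in\Q$ has a path $K_q$ between its ends (its connector) and a set $Z_q$ of at most $\rho$ vertices, including those of $K_q$, with the following property. Whenever $K_{q'}$ meets $K_q$, every path between the ends of $q'$ meets $Z_q$.
\end{definition}

\begin{lemma}\label{lem:guard}
For every $R\in\{1,2,4,\dots\}$, the set $\Q_R$ of grid pairs with $R/2<|s-t|\le R$ is $O(R)$-guarded.
\end{lemma}

\begin{proof}
For $q=\{s,t\}$, let $K_q$ be any $s$--$t$ path with $|s-t|$ edges. Put $u=\lceil R/4\rceil$. Let $Z_q$ consist of the vertices of $K_q$, and all vertices within Manhattan distance $3R$ of $s$ that have a coordinate divisible by $u$. The latter lie on at most $25$ rows and $25$ columns, so $|Z_q|=O(R)$.

If the connector of $q'=\{s',t'\}$ meets $K_q$, then $|s-s'|\le2R$. Follow any path from $s'$ to $t'$ until it is first more than $R/2$ away from $s'$. This part stays within distance $R$ of $s'$, and so within $3R$ of $s$. Along it, one coordinate changes by at least $u$, and hence takes a value divisible by $u$.
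\end{proof}

Now let $\mathbf G$ be any planar graph with a fixed straight-line embedding, let $\Q$ be $\rho$-guarded, and fix $w$. We break ties by adding $\xi2^{-j}$ to the weight of the $j$-th edge, for a sufficiently small $\xi>0$. Each pair $q$ then has a unique shortest path $P_q$, which is also shortest for $w$. By uniqueness, two of these paths are either disjoint or meet in a single subpath, possibly one vertex. Also, any union of such paths through a common vertex $z$ is a subtree of the shortest path tree of $z$. Rooted at $z$, it serves the corresponding pairs.

A set $\mathcal A\subseteq\Q$ has \emph{congestion} at most $c$ if every vertex lies on at most $c$ of the paths $P_q$, $q\in\mathcal A$. The next proof uses the sampling method of \citet{CS89}, together with the Hanani--Tutte theorem as it is applied to pseudo-disks (see \citealp{Kes20}).

\begin{lemma}[Few intersections]\label{lem:few}
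If $\mathcal A\subseteq\Q$ has $n$ members and congestion at most $c$, where $c\ge1$, then at most $37c\rho n$ pairs of its paths intersect.
\end{lemma}

\begin{proof}
For distinct $i,j\in\mathcal A$, say that $j$ \emph{blocks} $i$ if $P_j\cup K_j$ meets $K_i$. In this case $P_j$ meets $Z_i$, so each $i$ is blocked by at most $c\rho$ members.

Let $\mathcal S\subseteq\mathcal A$ be a set in which no member blocks another. Define a graph $\Gamma$ on $\mathcal S$ by joining $i$ and $j$ if some vertex $v_{ij}$ lies on $P_i$ and $P_j$, and on no other path of $\mathcal S$. We claim that $\Gamma$ is planar.

Recall that if neither of two polygonal curves contains an end of the other, then the parity of their crossing number after a small generic perturbation is well defined. It is additive when one curve is cut at a point off the other. It is even for disjoint curves, and for two closed curves.

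Draw $i$ at an end $s_i$ of $P_i$. This point lies on $K_i$, and so on no other path of $\mathcal S$. Draw the edge $ij$ along $P_i$ from $s_i$ to $v_{ij}$, and then along $P_j$ to $s_j$. Let $ij$ and $kl$ be edges with four distinct ends. The closed curves $P_i\cup K_i$ and $P_k\cup K_k$ cross evenly, and each connector is disjoint from the other closed curve. Hence $P_i$ and $P_k$ cross evenly. Cut $P_i$ at $v_{ij}$ and $P_k$ at $v_{kl}$. The set $P_i\cap P_k$ is empty or connected, and it avoids both cut points. So at most one of the four pairs of halves intersects, and all four pairs cross evenly. The same holds with $j$ in place of $i$, and with $l$ in place of $k$. Thus the curves for $ij$ and $kl$ cross evenly. After a small generic perturbation of the drawing, Lemma~\ref{lem:ht} proves the claim. In particular, $\Gamma$ has at most $3|\mathcal S|$ edges.

Now sample each member of $\mathcal A$ independently with probability $p=1/(6c\rho)$. Let $\mathcal S$ consist of the sampled members that are not blocked by a sampled member. The expected number of edges of $\Gamma$ is at most $3pn$. Suppose that $P_i$ and $P_j$ share a vertex $v$, and that neither of $i,j$ blocks the other. At most $3c\rho$ other members block $i$, block $j$, or have a path through $v$. If $i$ and $j$ are sampled and none of those members is, then $ij$ is an edge of $\Gamma$. This has probability at least $p^2(1-3c\rho p)=p^2/2$. There are therefore at most $6n/p=36c\rho n$ such pairs. At most $c\rho n$ further pairs have one member blocking the other.
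\end{proof}

\begin{theorem}[Covering by forests]\label{thm:cover}
If $\mathbf G$ is planar and $\Q$ is $\rho$-guarded, then $\kappa(\Q,w)=O(\rho\log^6V)$ for every $w$.
\end{theorem}

\begin{proof}
Let $\mathcal A\subseteq\Q$ have congestion at most $c$, where $c\ge1$. We first partition $\mathcal A$ into three sets: a postponed set of size at most $|\mathcal A|/(2J)$, a set served by $O(\rho J^4)$ rooted forests, and a set of congestion at most $c/2$.

Put $n_0=C'c\rho J^4$ for a large constant $C'$. Start with $\mathcal A$ as one cluster. While some cluster has $n>n_0$ members, split it by Lemma~\ref{lem:sep} and postpone the removed members. By Lemma~\ref{lem:few}, the cluster has at most $\min\{37c\rho n,V^4\}$ intersecting pairs, so $O(J\sqrt{c\rho n})$ members are removed. Charge $O(J\sqrt{c\rho/n})$ to each member of the cluster. The successive clusters containing a given member shrink by a factor of at least $3/2$. Its total charge is thus $O(J\sqrt{c\rho/n_0})$, which is at most $1/(2J)$ for large $C'$.

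The final clusters have size at most $n_0$, and paths from different clusters are vertex-disjoint. In each cluster, while some vertex $z$ lies on more than $c/2$ remaining paths, remove those paths and record their union as a tree rooted at $z$. Each cluster records at most $2n_0/c=O(\rho J^4)$ trees. For each $m$, the $m$-th trees of all clusters are vertex-disjoint, and so form one rooted forest. The remaining paths have congestion at most $c/2$. This gives the partition.

Apply this step for $c=2^{J-1},\dots,2,1$, each time to the third set of the previous step. A set of congestion at most $1/2$ is empty. Hence $O(\rho J^5)$ forests serve all pairs except the postponed ones, which are at most half of the total. Repeating at most $J$ times on the postponed pairs proves the theorem.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The $\sqrt V\times\sqrt V$ grid with private weights $w$; parameters $\epsilon,\delta,\gamma$.}
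\KwOut{Estimates of all pairwise distances.}
Let $\Lambda=O(\log V)$ be the number of nonempty sets among $\Q_1,\Q_2,\Q_4,\dots$\;
\For{each nonempty $\Q_R$}{
 Let $\kappa_R=O(R\log^6V)$ be the bound from Lemma~\ref{lem:guard} and Theorem~\ref{thm:cover}, capped at $|\Q_R|$.\;
 Let $T_R$ be the number of steps of Algorithm~\ref{alg:forest} for $\kappa_R$ and failure probability $\gamma/\Lambda$.\;
 Set $\eta_R:=\epsilon/\sqrt{8\Lambda T_R\log(1/\delta)}$, or $\eta_R:=\epsilon/(\Lambda T_R)$ for pure DP.\;
 Release the output of Algorithm~\ref{alg:forest} on $(w,\Q_R,\kappa_R,\eta_R,\gamma/\Lambda)$.\;
}
\caption{Private release for the grid.}\label{alg:grid}
\end{algorithm}

\begin{theorem}[Nearby pairs have small error]\label{thm:grid}
Algorithm~\ref{alg:grid} is $(\epsilon,\delta)$-DP. For every $w$, with probability at least $1-\gamma$, all pairs $s\ne t$ satisfy
$$|d_e(s,t)-d(s,t)|=O\Big(\frac{\sqrt{|s-t|\log(1/\delta)}\;\log^{7.5}(V/\gamma)}{\epsilon}\Big).$$
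Its pure version is $\epsilon$-DP and has the same guarantee with error $O\big(|s-t|\log^{12}(V/\gamma)/\epsilon\big)$.
\end{theorem}

\begin{proof}
The numbers $\kappa_R,T_R,\eta_R$ do not depend on $w$. We have $\sum_RT_R\eta_R^2=\epsilon^2/(8\log(1/\delta))$ in the first version, and $\sum_RT_R\eta_R=\epsilon$ in the second. Privacy follows from Theorem~\ref{thm:forest} and Lemma~\ref{lem:comp}.

For utility, $\kappa(\Q_R,w)\le\kappa_R$ for every $w$. The cap is harmless, because one forest per pair always suffices. By Theorem~\ref{thm:forest} and a union bound over $R$, every pair in $\Q_R$ has error $O(\log^3(V/\gamma)/\eta_R)$. Now substitute $T_R=O(R\log^8(V/\gamma))$, $\Lambda=O(\log V)$ and $R<2|s-t|$.
\end{proof}

Theorems~\ref{thm:forest} and~\ref{thm:cover} also apply to irregular road maps. In any planar graph, the adjacent pairs are $2$-guarded, with the edge itself as connector. All their distances can therefore be released with polylogarithmic error under pure DP.

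\section{Lower Bounds for Nearby Vertices}

The hard instance in this section is not new. Its paths are digital segments in the sense of \citet{CPS12}, for the bit-reversal order. \citet{TE26} use such paths for their lower bound on planar graphs. We analyze them by the trace method of \citet{CL01}, which \citet{BDG24} applied to shortest paths. What we add is the placement of the requested pairs, and we include the whole argument for completeness.

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le\epsilon/20$. Suppose that for every $w$, with probability at least $0.9$, an $(\epsilon,\delta)$-DP algorithm has error at most $\alpha$ on all pairs in $\Q$.
\begin{enumerate}
\item If $\mathbf G$ is the $\sqrt V\times\sqrt V$ grid and $\Q$ consists of the pairs with $|s-t|\le r$, where $1\le r\le2\sqrt V$, then $\alpha=\Omega\big(\sqrt{r/\log(2r)}/\epsilon\big)$.
\item If $\mathbf G$ is the $N\times N\times2$ grid, $N\ge4$, and $\Q$ consists of the adjacent pairs, then $\alpha=\Omega\big(V^{1/4}/(\epsilon\sqrt{\log V})\big)$.
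\item The bound in part 2 also holds for an infinite family of planar graphs, with $\Q$ consisting of the pairs that have a common neighbor.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The core.} Let $n$ be a power of two, and let $\pi$ be the bit-reversal permutation of $\{0,\dots,n-1\}$. For $0\le i,k<n$, the path $P_{i,k}$ in $\mathbb Z^2$ starts at $s_i=(-i,i)$ and takes steps $j=0,\dots,n-1$. Step $j$ goes up if $\pi(j)<k$, and goes right otherwise. The path ends at $t_{i+k}$, where $t_b=(n-b,b)$. The \emph{core} is the union of these $n^2$ paths. It has at most $4n^2$ edges, lies in the strip $0\le x+y\le n$, and fits in a $2n\times2n$ grid.

Put $\Delta=\lfloor1/\epsilon\rfloor$. Give each core edge $f$ the weight $4n^3\Delta+X_f$, where the $X_f\in\{0,\Delta\}$ are independent and uniform. Add $2n\Delta\,\pi(j)$ to each vertical edge between the lines $x+y=j$ and $x+y=j+1$. A shortest path from $s_i$ to $t_{i+k}$ in the core must have exactly $n$ edges, of which $k$ are vertical. It must place them at the $k$ steps with the smallest $\pi(j)$. So it equals $P_{i,k}$ for every $X$. Up to known offsets, these $n^2$ distances form the vector $AX$, where $A$ is the path--edge incidence matrix. We show that estimating them requires
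\begin{equation}\label{eq:core}
\alpha=\Omega\big(\sqrt{n/\log(2n)}/\epsilon\big).
\end{equation}

\emph{Overlaps.} Let $k'-k=D\ge1$. The height of $P_{i',k'}$ minus the height of $P_{i,k}$ never decreases, and it increases exactly at the steps with $k\le\pi(j)<k'$. The common edges of the two paths thus occupy an interval of steps containing no such $j$. The range $[k,k')$ contains an aligned dyadic block of some size $2^\nu>D/4$, whose preimage under $\pi$ is a residue class modulo $n/2^\nu$. So the paths share fewer than $4n/D$ edges. Paths with the same second index are disjoint, so a given path shares at most $n$ edges with all of them together. With $\lambda=9+8\log n$, it follows that
$$\mathrm{tr}(AA^\top)=n^3,\qquad\mathrm{tr}\big((AA^\top)^2\big)\le n^2\Big(n^2+2\sum_{D=1}^{n-1}\frac{4n^2}{D}\Big)\le\lambda n^4.$$
Let $U$ be the orthogonal projection onto the eigenspaces of $AA^\top$ with eigenvalue at most $2\lambda n$, and put $B=A^\top U$. Its operator norm satisfies $\|B\|^2\le2\lambda n$. Also $\mathrm{tr}(BA)\ge n^3-\lambda n^4/(2\lambda n)=n^3/2$. By the Cauchy--Schwarz inequality, the diagonal entries $g_f=(BA)_{ff}\ge0$ satisfy $\sum_fg_f^2\ge n^4/16$.

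\emph{Privacy forces error.} Write the estimates, minus the offsets, as $AX+z$. Fix $f$ and all other coordinates of $X$. For each of the two values of $X_f$, consider the set of outputs with $|(Bz)_f|<g_f\Delta/2$. These two sets are disjoint. Let $p_0,p_1$ be the probabilities that the output misses the set belonging to its input. The two inputs are $\Delta$ neighboring changes apart, and $e\Delta\delta<0.14$. Iterating the privacy inequality gives $1-p_0\le ep_1+0.14$ and $1-p_1\le ep_0+0.14$, so $(p_0+p_1)/2>0.23$. Hence, with probability at least $0.13$, both $|(Bz)_f|\ge g_f\Delta/2$ and $\|z\|_\infty\le\alpha$. Summing over $f$, we get
$$0.13\cdot\frac{\Delta^2}{4}\cdot\frac{n^4}{16}\le\mathbb E\big[\|Bz\|_2^2\,\mathbf 1\{\|z\|_\infty\le\alpha\}\big]\le2\lambda n\cdot n^2\alpha^2,$$
which proves \eqref{eq:core}.

\emph{Placing the core.} In each case below, edges without a specified weight receive a fixed weight so large that no relevant shortest path uses them.

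For part 1, let $n$ be the largest power of two with $n\le\min\{r,\sqrt V/2\}$. Then $n\ge r/8$, the core fits in the grid, and $|s_i-t_{i+k}|=n\le r$.

For part 2, let $n$ be the largest power of two with $4n\le N$, and place the core in the lower layer. We attach a path of unit weight edges, called a wire, to each $s_i$ and each $t_b$. The wire of $s_i$ climbs to the upper layer and runs right along the row $y=i$ as far as $x=3n-2$. The wire of $t_b$ stays in the lower layer. It runs right to $(n+b,b)$ and then down to $(n+b,0)$. All its vertices satisfy $\max\{|x-n|,y\}=b$, and all except $t_b$ satisfy $x+y>n$. So the wires are disjoint, and each meets the core only at its start. The construction fits in a $4n\times4n\times2$ grid. For $b=i+k$, the two adjacent vertices at position $(n+b,i)$ lie on the wires of $s_i$ and $t_b$. Their distance is $d(s_i,t_b)$ plus a known constant, and \eqref{eq:core} applies with $n=\Theta(\sqrt V)$.

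For part 3, note that all $s_i$ and $t_b$ lie on the boundary of the strip, and hence on the outer face of the core. Join one new vertex to all of them. The resulting graph is planar with $V=O(n^2)$, and \eqref{eq:core} applies again.
\end{proof}

\section{Conclusion}

We studied how the error of a privately released distance depends on how far apart the two vertices are on the public map. On a grid with arbitrary weights, for fixed $\epsilon$ and inverse-polynomial $\delta$, the answer at $r$ blocks is $\sqrt r$ up to logarithmic factors in $V$. A single release attains this for all $r$. The reason is that the shortest paths between nearby vertices fit into few forests, which can be exploited while they remain hidden. With a second layer of roads, even adjacent vertices need polynomial error. Two questions remain open: whether our bounds can be achieved in polynomial time, and where between $\sqrt r$ and $r$ the optimal error lies under pure DP.

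\end{document}
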